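\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\swap}{\mathrm{SWAP}}
\newcommand{\Lower}{\mathrm{Lower}}
\newcommand{\dU}{\mathrm{d}U}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\hrho}{\widehat{\boldsymbol{\rho}}}
\DeclareMathOperator{\tr}{tr}

\title{Box donation is integration by parts:\\ a short proof of the moment formulas for the debiased Keyl's algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The debiased Keyl's algorithm of Pelecanos, Spilecki, and Wright~\cite{PSW25} estimates a mixed state $\rho \in \C^{d \times d}$ from $n$ copies. Its applications rest on two theorems: the estimator is unbiased, and its second moment obeys a simple formula. The original proofs are long calculations with Clebsch-Gordan coefficients, and a later proof of the second moment~\cite{Rub26} passes through heterodyne detection of a bosonic system.

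We prove both theorems, for all $n$, $d$, and $\rho$, from one short lemma. Beyond the definition of Keyl's measurement, the lemma uses only the invariance of the Haar measure and the commutator of $|i\rangle\langle j|$ with $|j\rangle\langle i|$. Each box that the algorithm moves in a Young diagram is one such commutator. Applying the lemma once gives the first moment, and applying it twice gives the second.
\end{abstract}

\section{Introduction}

A tomography algorithm measures $n$ copies of an unknown state $\rho \in \C^{d \times d}$ and returns an estimate of it. Keyl's algorithm~\cite{Key06} does this with an entangled measurement whose outcome is a Young diagram $\blambda = (\blambda_1, \ldots, \blambda_d) \vdash n$ together with a unitary $\bU \in U(d)$. O'Donnell and Wright~\cite{OW16} showed that its estimate $\bU \cdot \mathrm{diag}(\blambda/n) \cdot \bU^\dagger$ is sample-optimal. This estimate is biased, but Pelecanos, Spilecki, and Wright~\cite{PSW25} discovered that moving some boxes of $\blambda$ removes the bias exactly. They asked whether their proofs could be simplified, and whether the cancellations in them have a conceptual explanation~\cite[Section~1.8]{PSW25}. In this work, we give a simpler proof which also supplies an explanation.

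\subsection{The debiased Keyl's algorithm}

Write $e_{ij} = |i\rangle\langle j|$, and let $\ell(\lambda)$ be the number of nonempty rows of $\lambda$.

\begin{definition}[Box donation and the estimator~\cite{PSW25}]
Let $\lambda = (\lambda_1, \ldots, \lambda_d)$ be a Young diagram. For every pair $(i,j)$ with $\lambda_i < \lambda_j$, move one box from row $i$ to row $j$, and call the result $\lambda^\uparrow \in \mathbb{Z}^d$. In matrix form,
\begin{equation}\label{eq:Lambda}
    \Lambda_\lambda := \mathrm{diag}(\lambda^\uparrow) = \sum_{i} \lambda_i \cdot e_{ii} + \sum_{(i,j):\, \lambda_i < \lambda_j} (e_{jj} - e_{ii}).
\end{equation}
The \emph{debiased Keyl's algorithm} obtains $(\blambda, \bU)$ by performing Keyl's measurement (Definition~\ref{def:keyl}) on $\rho^{\otimes n}$, and returns $\hrho = \frac{1}{n} \cdot \bU \Lambda_{\blambda} \bU^\dagger$.
\end{definition}

We prove the two main results of~\cite{PSW25}. Both hold for all $n, d \geq 1$ and every state $\rho \in \C^{d \times d}$.

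\begin{theorem}[{First moment~\cite[Theorem~1.3]{PSW25}}]\label{thm:first}
$\E[\hrho] = \rho$.
\end{theorem}

\begin{theorem}[{Second moment~\cite[Theorem~1.4]{PSW25}}]\label{thm:second}
We have
\begin{equation*}
    \E[\hrho \otimes \hrho] = \frac{n-1}{n} \cdot \rho \otimes \rho + \frac{1}{n} \cdot (\rho \otimes I + I \otimes \rho) \cdot \swap + \frac{\E[\ell(\blambda)]}{n^2} \cdot \swap - \Lower_\rho,
\end{equation*}
where $\Lower_\rho$ is a positive linear combination of matrices $(Q \otimes Q) \cdot \swap$ with $Q$ positive semidefinite.
\end{theorem}

\subsection{Prior work}

Pelecanos, Spilecki, and Wright reduce each theorem to an operator identity for Jucys-Murphy elements, and then verify that identity in the Schur basis~\cite[Sections~13 and~14]{PSW25}. The verification uses formulas for one-step and two-step Clebsch-Gordan coefficients, the dual Clebsch-Gordan transform, and a proof that the Schur transform produces Young's orthogonal basis. It proceeds by induction on $d$ for an auxiliary estimator, followed by an averaging argument over rows of equal length. The two identities, and the short steps which turn them into moment formulas, are theirs; we reprove them all. Our contribution is to replace the verification by Lemma~\ref{lem:donation}.

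The closest later work is by Rubin~\cite[Proposition~2.34]{Rub26}, who gave a second proof of the identity behind Theorem~\ref{thm:second}. He establishes a factorization theorem for heterodyne detection on a Howe block of a bosonic system~\cite[Theorem~2.33]{Rub26} and then takes a conditional expectation. Our proof needs no bosonic modes, Howe duality, or second measurement, and it never computes the distribution of any outcome.

Another way to simplify the analysis is to change the algorithm. Pelecanos, Spilecki, Tang, and Wright~\cite{PSTW25} used random purification to build an unbiased estimator whose second moment has the same form, with a slightly weaker description of $\Lower_\rho$. Nayak and Zhou~\cite{NZ26} built one from a Gaussian joint measurement. These results concern estimators other than $\hrho$.

Finally, our method has classical roots. In the language of coherent states, Theorem~\ref{thm:first} computes the upper symbol of a Lie algebra generator, and for $d = 2$ it amounts to the factor $J+1$ in Lieb's formula for a spin $J$~\cite{Lie73}. Corrections of this kind are described by Tuynman's formula~\cite{Tuy87}, which is proved by integration by parts on a K\"ahler manifold; see Leung, Li, and Ma~\cite{LLM20} for coadjoint orbits, and~\cite[Proposition~2.4]{Rub26} for a fermionic analogue. We use an algebraic form of this idea. We combine it with the textbook method for evaluating a Casimir operator, in which generators are commuted until they annihilate a highest weight vector.

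\subsection{Technical overview}

Write $Z \sim Z'$ if two operators become equal after we conjugate every register by the same Haar random unitary and average. By Haar invariance, any commutator with a generator of this action averages to zero. This is our integration by parts.

\paragraph{The single copy case.}
When $n = 1$, we have $\lambda = (1, 0, \ldots, 0)$, and Keyl's measurement consists of the rotations of $e_{11}$. Unbiasedness comes down to the relation $\swap \cdot (e_{11} \otimes I) \sim e_{11} \otimes \Lambda_\lambda$. Its left-hand side is $\sum_i e_{i1} \otimes e_{1i}$, and for $i > 1$,
\begin{equation*}
    0 \sim [e_{i1} \otimes I + I \otimes e_{i1},\ e_{11} \otimes e_{1i}] = e_{i1} \otimes e_{1i} - e_{11} \otimes (e_{11} - e_{ii}).
\end{equation*}
So the $i$-th term may be replaced by $e_{11} \otimes (e_{11} - e_{ii})$, which records one box moving from row $i$ to row $1$. Adding up the terms gives $e_{11} \otimes \Lambda_\lambda$.

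\paragraph{The general copy case.}
For larger $n$, we replace $e_{11}$ by the projector onto the highest weight vectors, and $\swap$ by a Jucys-Murphy element. There is now one term for each pair of rows $(i,j)$. The diagonal terms give $\lambda$. An off-diagonal term vanishes if $\lambda_i \geq \lambda_j$, and otherwise the same commutator turns it into a box moving from row $i$ to row $j$. For the second moment, we repeat this calculation with one more register.

\subsection{Paper organization}

Section~\ref{sec:prelim} defines the measurement and proves three basic facts. Section~\ref{sec:donation} proves the Donation Lemma. Sections~\ref{sec:first} and~\ref{sec:second} deduce Theorems~\ref{thm:first} and~\ref{thm:second}.

\section{Preliminaries}\label{sec:prelim}

Random variables are set in bold. A \emph{register} is a copy of $\C^d$, the operator $(a,b)$ exchanges registers $a$ and $b$, and $\tr_{[n]}$ traces out the first $n$ registers. On $N$ registers, define
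\begin{equation*}
    E_{ij} := \sum_{a=1}^N I^{\otimes (a-1)} \otimes e_{ij} \otimes I^{\otimes (N-a)}.
\end{equation*}
The value of $N$ is determined by the operator that $E_{ij}$ multiplies, and $E_{ij} = 0$ when $N = 0$. Thus we have the product rule $E_{ij} (Z \otimes Y) = E_{ij} Z \otimes Y + Z \otimes E_{ij} Y$, and likewise for multiplication on the right. Also, $E_{ij}^\dagger = E_{ji}$ and $[E_{ij}, E_{ji}] = E_{ii} - E_{jj}$. Since $\swap = \sum_{i,j} e_{ij} \otimes e_{ji}$, the \emph{Jucys-Murphy element} on $N+1$ registers is
\begin{equation}\label{eq:JM}
    X_{N+1} := \sum_{a=1}^N (a, N+1) = \sum_{i,j} E_{ij} \otimes e_{ji}.
\end{equation}
It acts as the identity on any later registers.

\subsection{Keyl's measurement}

\begin{definition}[Keyl's measurement~\cite{Key06}]\label{def:keyl}
For $\lambda = (\lambda_1, \ldots, \lambda_d) \vdash n$, let $P_\lambda$ be the orthogonal projector onto the \emph{highest weight vectors} of weight $\lambda$, meaning those $|v\rangle \in (\C^d)^{\otimes n}$ with
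\begin{equation*}
    E_{ii} |v\rangle = \lambda_i |v\rangle \ \text{ for all } i, \qquad E_{ij} |v\rangle = 0 \ \text{ for all } i < j.
\end{equation*}
\emph{Keyl's measurement} is the POVM whose element for the outcome $(\lambda, U)$ is $\dim(V^d_\lambda) \cdot U^{\otimes n} P_\lambda U^{\dagger, \otimes n} \cdot \dU$. Here $\dU$ is the Haar probability measure and $V_\lambda^d$ is the irreducible representation of $U(d)$ with highest weight $\lambda$.
\end{definition}

This is the measurement in~\cite[Section~3.1]{PSW25}. Indeed, $V^d_\lambda$ has a unique highest weight vector $|T^\lambda\rangle$ up to scaling~\cite{GW09}, and so in the Schur basis $P_\lambda$ is $|\lambda\rangle\langle\lambda| \otimes I \otimes |T^\lambda\rangle\langle T^\lambda|$. We will use neither this basis nor the value of $\dim(V_\lambda^d)$.

\begin{lemma}\label{lem:hw}
If $\lambda_i \geq \lambda_j$, then $E_{ij} P_\lambda = \delta_{ij} \lambda_i P_\lambda$. If $\lambda_i < \lambda_j$, then $P_\lambda E_{ij} = 0$.
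\end{lemma}

\begin{proof}
For $i \leq j$, the first claim holds by definition. For $i > j$, its hypothesis forces $\lambda_i = \lambda_j$, and since $E_{ji} P_\lambda = 0$,
\begin{equation*}
    (E_{ij} P_\lambda)^\dagger (E_{ij} P_\lambda) = P_\lambda [E_{ji}, E_{ij}] P_\lambda = (\lambda_j - \lambda_i) P_\lambda = 0.
\end{equation*}
The second claim follows from the first, as $P_\lambda E_{ij} = (E_{ji} P_\lambda)^\dagger$.
\end{proof}

\subsection{Twirling}

The \emph{twirl} of an operator $Z$ on $N$ registers is $\calT(Z) := \int_U U^{\otimes N} Z U^{\dagger, \otimes N} \cdot \dU$, and $Z \sim Z'$ means $\calT(Z) = \calT(Z')$. A linear combination $X$ of register permutations commutes with tensor powers of $U$, and so
\begin{equation}\label{eq:pull}
    \calT\big(X \cdot (Z \otimes I^{\otimes k})\big) = X \cdot \big(\calT(Z) \otimes I^{\otimes k}\big).
\end{equation}

\begin{lemma}[Integration by parts]\label{lem:parts}
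For every operator $Z$ on $N$ registers and all $i,j$, we have $[E_{ij}, Z] \sim 0$.
\end{lemma}

\begin{proof}
Let $A \in \C^{d \times d}$ be anti-Hermitian. By Haar invariance, $\calT\big((e^{tA})^{\otimes N} Z (e^{-tA})^{\otimes N}\big)$ is constant in $t \in \mathbb{R}$. Differentiating at $t = 0$ gives $\sum_{i,j} A_{ij} \cdot \calT([E_{ij}, Z]) = 0$. The anti-Hermitian matrices span $\C^{d \times d}$ over $\C$, so this holds for every $A$, including $A = e_{ij}$.
\end{proof}

The next lemma converts relations between twirls into expectations, following~\cite[Section~13.2]{PSW25}.

\begin{lemma}\label{lem:born}
Let $X$ be a linear combination of permutations of $n+k$ registers. Suppose that for every $\lambda$ we have $X \cdot (P_\lambda \otimes I^{\otimes k}) \sim P_\lambda \otimes Y_\lambda$, where $Y_\lambda$ acts on $k$ registers. Then
\begin{equation*}
    \E\big[\bU^{\otimes k} Y_{\blambda} \bU^{\dagger, \otimes k}\big] = \tr_{[n]}\big(X \cdot (\rho^{\otimes n} \otimes I^{\otimes k})\big).
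\end{equation*}
\end{lemma}

\begin{proof}
By the Born rule, the left-hand side is $\tr_{[n]}(M \cdot (\rho^{\otimes n} \otimes I^{\otimes k}))$, where
\begin{equation*}
    M := \sum_\lambda \dim(V_\lambda^d) \cdot \calT(P_\lambda \otimes Y_\lambda)
    = X \cdot \Big(\sum_\lambda \dim(V_\lambda^d) \cdot \calT(P_\lambda) \otimes I^{\otimes k}\Big) = X.
\end{equation*}
Here we used the hypothesis and~\eqref{eq:pull}, and then the fact that the elements of a POVM sum to the identity.
\end{proof}

\section{The Donation Lemma}\label{sec:donation}

\begin{lemma}[Donation Lemma]\label{lem:donation}
For every $\lambda = (\lambda_1, \ldots, \lambda_d) \vdash n$ and every operator $Y$ on $k \geq 0$ registers,
\begin{equation*}
    X_{n+k+1} \cdot (P_\lambda \otimes Y \otimes I)
    \sim P_\lambda \otimes \Big( Y \otimes \Lambda_\lambda
    + \sum_{\lambda_i \geq \lambda_j} E_{ij} Y \otimes e_{ji}
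    + \sum_{\lambda_i < \lambda_j} Y E_{ij} \otimes e_{ji} \Big),
\end{equation*}
where the sums are over ordered pairs $(i,j)$.
\end{lemma}

\begin{proof}
Let $Z = P_\lambda \otimes Y$. By~\eqref{eq:JM}, the left-hand side is $\sum_{i,j} E_{ij} Z \otimes e_{ji}$. If $\lambda_i \geq \lambda_j$, the product rule and Lemma~\ref{lem:hw} give
\begin{equation}\label{eq:keep}
    E_{ij} Z \otimes e_{ji} = P_\lambda \otimes E_{ij} Y \otimes e_{ji} + Z \otimes \delta_{ij} \lambda_i e_{ii}.
\end{equation}
If $\lambda_i < \lambda_j$, they give $Z E_{ij} = P_\lambda \otimes Y E_{ij}$ instead, so we move $E_{ij}$ to the right of $Z$. By Lemma~\ref{lem:parts},
\begin{equation}\label{eq:commutator}
    0 \sim [E_{ij}, Z \otimes e_{ji}] = (E_{ij} Z - Z E_{ij}) \otimes e_{ji} + Z \otimes (e_{ii} - e_{jj}),
\end{equation}
and therefore
\begin{equation}\label{eq:move}
    E_{ij} Z \otimes e_{ji} \sim P_\lambda \otimes Y E_{ij} \otimes e_{ji} + Z \otimes (e_{jj} - e_{ii}).
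\end{equation}
Now sum~\eqref{eq:keep} and~\eqref{eq:move} over their respective pairs. By~\eqref{eq:Lambda}, their last terms add up to $Z \otimes \Lambda_\lambda$.
\end{proof}

\section{The first moment}\label{sec:first}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Apply the Donation Lemma with $k = 0$ and $Y = 1$. Both sums vanish, leaving
\begin{equation}\label{eq:one}
    X_{n+1} \cdot (P_\lambda \otimes I) \sim P_\lambda \otimes \Lambda_\lambda.
\end{equation}
By Lemma~\ref{lem:born} and the identity $\tr_1(\swap \cdot (\rho \otimes I)) = \rho$,
\begin{equation*}
    n \cdot \E[\hrho] = \sum_{a=1}^n \tr_{[n]}\big((a, n+1) \cdot (\rho^{\otimes n} \otimes I)\big) = n \cdot \rho. \qedhere
\end{equation*}
\end{proof}

\begin{remark}
If $i \neq j$ and $\lambda_i = \lambda_j$, then $E_{ij} P_\lambda = 0$ and $P_\lambda E_{ij} = (E_{ji} P_\lambda)^\dagger = 0$. Equation~\eqref{eq:commutator}, which is valid for every pair, then gives $P_\lambda \otimes e_{ii} \sim P_\lambda \otimes e_{jj}$. Hence~\eqref{eq:one} survives any redistribution of $\lambda^\uparrow$ among rows of equal length in $\lambda$. This shows that all the ``legal estimators'' of~\cite[Section~3.3]{PSW25} are unbiased too.
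\end{remark}

\section{The second moment}\label{sec:second}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Apply the Donation Lemma with $k = 1$ and $Y = \Lambda_\lambda$. The terms of the first sum contain $e_{ij} \Lambda_\lambda = \lambda^\uparrow_j e_{ij}$, and those of the second contain $\Lambda_\lambda e_{ij} = \lambda^\uparrow_i e_{ij}$. Since $\lambda_i^\uparrow = \lambda_i + \sum_m \mathrm{sgn}(\lambda_i - \lambda_m)$ is an increasing function of $\lambda_i$, the coefficient is $\min(\lambda^\uparrow_i, \lambda^\uparrow_j)$ in both cases. Together with~\eqref{eq:one} and~\eqref{eq:pull}, this gives
\begin{equation*}
    X_{n+2} X_{n+1} \cdot (P_\lambda \otimes I \otimes I)
    \sim X_{n+2} \cdot (P_\lambda \otimes \Lambda_\lambda \otimes I)
    \sim P_\lambda \otimes (\Lambda_\lambda \otimes \Lambda_\lambda + C_\lambda),
\end{equation*}
where $C_\lambda := \sum_{i,j} \min(\lambda^\uparrow_i, \lambda^\uparrow_j) \cdot e_{ij} \otimes e_{ji}$. (This recovers the Main Lemma of~\cite{PSW25}.) By Lemma~\ref{lem:born},
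\begin{equation}\label{eq:two}
    n^2 \cdot \E[\hrho \otimes \hrho] + \E\big[\bU^{\otimes 2} C_{\blambda} \bU^{\dagger, \otimes 2}\big]
    = \tr_{[n]}\big(X_{n+2} X_{n+1} \cdot (\rho^{\otimes n} \otimes I \otimes I)\big).
\end{equation}
It remains to evaluate the right-hand side and to rewrite the term with $C_{\blambda}$.

For the right-hand side, write $\swap = (n+1, n+2)$ and let $a, b$ range over $\{1, \ldots, n\}$. Since $(a, n+2)(a, n+1) = (a, n+1) \cdot \swap$,
\begin{equation*}
    X_{n+2} X_{n+1} = \sum_{a \neq b} (b, n+2)(a, n+1) + \sum_a (a, n+1) \cdot \swap + \sum_a \swap \cdot (a, n+1).
\end{equation*}
Each term of these three sums contributes $\rho \otimes \rho$, $(\rho \otimes I) \cdot \swap$, and $\swap \cdot (\rho \otimes I)$, respectively. So the right-hand side of~\eqref{eq:two} equals
\begin{equation}\label{eq:rhs}
    n(n-1) \cdot \rho \otimes \rho + n \cdot (\rho \otimes I + I \otimes \rho) \cdot \swap.
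\end{equation}

Next, a row gives boxes only to nonempty rows, so $\lambda_i^\uparrow \geq -\ell(\lambda)$ for all $i$. Hence, with $t$ ranging over integers,
\begin{equation*}
    \min(\lambda^\uparrow_i, \lambda^\uparrow_j) = -\ell(\lambda) + \sum_{t > -\ell(\lambda)} 1[\lambda_i^\uparrow \geq t] \cdot 1[\lambda_j^\uparrow \geq t].
\end{equation*}
Any diagonal matrix $Q$ satisfies $\sum_{i,j} Q_{ii} Q_{jj} \cdot e_{ij} \otimes e_{ji} = (Q \otimes Q) \cdot \swap$. So if $\bQ_t$ is the projector onto the span of those $\bU |i\rangle$ with $\blambda_i^\uparrow \geq t$, then
\begin{equation}\label{eq:layers}
    \bU^{\otimes 2} C_{\blambda} \bU^{\dagger, \otimes 2} = -\ell(\blambda) \cdot \swap + \sum_{t > -\ell(\blambda)} (\bQ_t \otimes \bQ_t) \cdot \swap.
\end{equation}
Substituting~\eqref{eq:rhs} and~\eqref{eq:layers} into~\eqref{eq:two} and dividing by $n^2$ gives the claimed formula, with
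\begin{equation*}
    \Lower_\rho = \frac{1}{n^2} \cdot \E\Big[\sum_{t > -\ell(\blambda)} (\bQ_t \otimes \bQ_t) \cdot \swap\Big].
\end{equation*}
This is a positive linear combination of the required form, and it can even be taken to be finite. Indeed, $\bQ_t = 0$ for $t \geq n+d$, so we are integrating a finite positive measure over the compact set $\{(Q \otimes Q) \cdot \swap : Q \text{ an orthogonal projector}\}$, and the convex hull of a compact set in finite dimensions is closed.
\end{proof}

\end{document}
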